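# Transformers as Explorers: Gradient Descent Provably Learns Task Structure for In-Context Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

One pretrains an in-context reinforcement learner to obtain an algorithm that exploits what its tasks have in common. The standard guarantees for supervised pretraining assume that the network can represent a given expert algorithm, that training finds a global optimum, and that the data cover the expert's trajectories. This paper proves a guarantee without these assumptions. We train the output matrix of a randomly initialized looped transformer by stochastic gradient descent, on its own trajectories, to predict hindsight labels. For every prior, polynomially many steps produce an in-context algorithm whose regret is governed by the intrinsic dimension $d_\star$ of the prior. The network is given neither $d_\star$ nor the underlying subspace. Its regret is $O(d_\star\sqrt T\log T)$ in linear bandits with changing action sets. In episodic Markov decision processes it is $\widetilde O(d_\star H^{3/2}\sqrt K)$, with only logarithmic explicit dependence on the numbers of states and actions. With a different label, the same procedure attains the minimax leading term $\widetilde O(\sqrt{H^3SAK})$ on unstructured problems. The proof shows that training enforces Jensen's inequality for a large family of convex functions, and that one such inequality implies efficient exploration.

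## 1 Introduction

In in-context reinforcement learning (ICRL), a sequence model reads its past interaction with an unfamiliar environment and chooses its next action, with no update to its weights. Algorithm Distillation (Laskin et al., 2022) and Decision-Pretrained Transformers (DPT; Lee et al., 2023) obtain this behavior from supervised pretraining. Lee et al. also observed that the trained model can exploit structure that is shared by the tasks but never shown to it.

Lin, Bai and Mei (2023) developed a theory for these methods. They constructed transformers that approximate LinUCB, Thompson sampling and UCB-VI, and bounded the imitation error of the maximum likelihood estimator. Their analysis leaves three gaps. It concerns the global optimum of a nonconvex loss. It pays a distribution ratio that can be exponential in the horizon. It also requires the network to represent the target algorithm, which they establish for prior-independent algorithms and, under further assumptions, for Thompson sampling with an isotropic Gaussian prior. We therefore ask:

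> *Can gradient descent, in polynomial time, turn a random transformer into an exploration algorithm adapted to an unknown task distribution?*

We show that it can when the data are collected on-policy. The table compares the regret bounds, omitting logarithms and lower-order terms.

| Setting | Lin, Bai and Mei (exact likelihood maximizer) | This paper (polynomial-time SGD, any prior) |
|---|---|---|
| Linear bandits in $\mathbb R^d$ | $d\sqrt T$ | $d_\star\sqrt T$ |
| MDPs with hidden shared structure | $H^2\sqrt{SAK}$ | $d_\star H^{3/2}\sqrt K$ |
| Unstructured tabular MDPs | $H^2\sqrt{SAK}$ | $\sqrt{H^3SAK}$ |

**Summary of contributions and paper outline**

- We describe one architecture and one training rule for all three settings (Sections 2 and 3). They contain no exploration bonus, matrix inversion or planning routine, and they use no teacher learning algorithm.
- We prove that SGD makes the predictions satisfy Jensen's inequality, on average, for every convex function whose gradient is a sum of low-dimensional terms (Theorem 5). A regret bound then follows from the existence of a suitable convex *certificate* (Theorem 6). The certificate appears only in the proof, so it may depend on the unknown prior.
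- We construct certificates for the three rows of the table (Theorems 8–10).

### 1.1 Related work

**Theory of pretraining for ICRL.** Wang et al. (2024) propose training DPT on its own trajectories, in the manner of DAgger (Ross et al., 2011). Their generalization bound retains distribution-shift terms. Swamy et al. (2022) study on-policy moment matching with a privileged expert. Lin et al. (2026) analyze Bellman targets under coverage assumptions. On optimization, Liang and Lai (2026) prove local convergence to a teacher's SARSA or actor-critic update, and Yang et al. (2026) analyze policy gradient for tree search. We know of no published result in which gradient training yields regret adapted to the structure of an arbitrary prior.

**Posterior sampling and optimism.** Russo and Van Roy (2014) use confidence bounds inside the analysis of exact posterior sampling. Our certificates extend this device to predictors that need not be Bayesian. Goo and Hong (2026) prove minimax regret for exact posterior sampling under arbitrary priors. Acting on the posterior mean of the optimal occupancy measure is due to Tarbouriech et al. (2023). Our certificates draw on value-plus-likelihood objectives (Zhang, 2022; Liu et al., 2023), convex formulations of optimism (Neu and Pike-Burke, 2020), and inverse-count bonuses (Lee and Oh, 2025). Hand-designed algorithms are known to exploit linear structure, whether given (Abbasi-Yadkori et al., 2011; Ayoub et al., 2020) or learned across tasks (Yang et al., 2021). Our contribution is that SGD on a generic network finds such an algorithm.

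**Calibration and looped networks.** Our optimization lemma is a form of defensive forecasting (Vovk et al., 2005). The closest version is that of Farina and Perdomo (2026), who produce multicalibrated vector forecasts by solving expected variational inequalities. Perdomo (2025) treats forecasts that affect their own data. We observe that a looped network supervised at every loop carries out such a procedure under plain SGD. The telescoping over loops resembles online boosting (Beygelzimer et al., 2015). Stopping gradients between loops is the recycling scheme of Jumper et al. (2021), and random attention features were studied by Fu et al. (2023).

## 2 Framework for on-policy pretraining

An environment $\mathsf M$ is drawn from a prior $\Lambda$. The learner interacts with it for $T$ steps, grouped into $K$ rounds. A round is one step of a bandit ($T=K$) or one episode of an MDP ($T=KH$). The *context* $\mathcal D_k$ consists of the transitions observed before round $k$ and, in a bandit, the current action set.

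**Predictions and regret.** A *prediction rule* maps each context $\mathcal D_k$ to a vector $y_k\in(0,1)^D$. A fixed extraction map turns $y$ into a policy $\pi_y$ for the round. In all our examples it just normalizes some coordinates of $y$. Let $\Delta_k(y)\in[0,2T/K]$ be the optimal expected reward of round $k$ in $\mathsf M$ minus that of $\pi_y$. The regret of the rule is
$$\mathrm{Reg}_\Lambda=\mathbb E\sum_{k=1}^K\Delta_k(y_k).$$

During pretraining, each round has a *hindsight label* $Y_k=Y(\mathsf M,\mathcal D_k)\in[0,1]^D$. In DPT this is the indicator of the optimal action. Labels are not available at test time.

We measure problem size by $N=10dAT$ for linear bandits and $N=10SAT$ for MDPs. In all examples $D\le N^3$.

**Transformer architecture.** Each past transition is a token $e_t\in[-1,1]^p$, with $p\le N$ and first coordinate $1$. The query token $x$ concatenates the constant $1$, the current action set if there is one, and a tentative prediction $y$. Write $\sigma$ for the ReLU.

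**Definition 1 (Random block).** The block has $N^8$ ReLU attention heads
$$\mathrm{Attn}_j=\frac1T\sum_{e_t\in\mathcal D}\sigma\big(\langle \mathbf Q_j,x\rangle\langle \mathbf K_j,e_t\rangle\big)\,\langle \mathbf V_j,e_t\rangle,$$
where $\mathbf Q_j,\mathbf K_j,\mathbf V_j$ are uniformly random signed coordinate vectors. They are followed by $m$ neurons. Neuron $i$ reads five uniformly random coordinates $u_i\in[-1,1]^5$ of $(x,\mathrm{Attn})$, chosen with replacement. It has weights $(\mathbf w_i,b_i)$ uniform on $[-1,1]^6$, and outputs
$$\phi_i(\mathcal D,y)=\sigma(\langle \mathbf w_i,u_i\rangle+b_i)/(6\sqrt m).$$
All random choices are independent. Note that $\|\phi\|_2\le1$.

**Definition 2 (Looped transformer).** Given an output matrix $W\in\mathbb R^{D\times m}$, set $\zeta_0=0$ and run $L$ loops:
$$y_\ell=\mathrm{sigmoid}(\zeta_\ell),\qquad \zeta_{\ell+1}=\zeta_\ell+W\phi(\mathcal D,y_\ell).$$
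The output is $\mathrm{TF}_W(\mathcal D)=\frac1L\sum_{\ell=0}^{L-1}y_\ell$.

The features in each loop depend on $W$ through all earlier loops, so the model is not linear in $W$.

## 3 Optimization analysis of pretraining

We use the cross-entropy
$$\mathrm{CE}(\zeta,Y)=\sum_{j=1}^D\big[\log(1+e^{\zeta_j})-Y_j\zeta_j\big].$$
Start from $W_1=0$. For $i=1,\dots,n$, draw a fresh environment from $\Lambda$, run $\mathrm{TF}_{W_i}$ in it for $K$ rounds, and compute the labels. Then take one SGD step on the cross-entropy averaged over rounds and loops, with gradients stopped between loops:
$$W_{i+1}=W_i-\frac1L\,g_i,\qquad g_i=\frac1{KL}\sum_{k=1}^K\sum_{\ell=1}^L\big(y^i_{k,\ell}-Y^i_k\big)\,\phi(\mathcal D_k^i,y^i_{k,\ell-1})^\top. \tag{1}$$
The trained model $\widehat W$ is a uniformly random checkpoint among $W_1,\dots,W_n$.

### 3.1 Main result

The exact posterior mean $y=\mathbb E[Y\mid\mathcal D]$ satisfies $\mathbb E F(\mathcal D,y)\le\mathbb E F(\mathcal D,Y)$ for every $F$ that is convex in its second argument. The trained network may be far from the posterior mean, but it inherits this property for the following functions.

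Call each quantity $\frac1T\sum_t\sigma(\pm e_{t,i})\,e_{t,j}$ a *moment* of the context.

**Definition 3 (Local function).** A function $F(\mathcal D,y)$ is *$B$-local* if it is convex and continuously differentiable in $y\in[0,1]^D$, and each partial derivative $\partial F/\partial y_j$ is a sum of at most $B$ terms $f(u_1,\dots,u_5)$. Here $f:[-1,1]^5\to[-B,B]$ is $B$-Lipschitz, and each $u_i$ is a coordinate of $x$ or a moment.

It suffices to check the bounds on $f$ at the arguments that can occur, since bounded Lipschitz functions extend.

**Definition 4 (Certificate).** A function $F$ is a *certificate of value $\mathfrak B$* for $\Lambda$ if every prediction rule satisfies, along its own trajectories,
$$\mathrm{Reg}_\Lambda\le\mathfrak B+\mathbb E\sum_{k=1}^K\big[F(\mathcal D_k,y_k)-F(\mathcal D_k,Y_k)\big].$$

**Theorem 5 (SGD enforces Jensen's inequality).** *For every $c\ge1$ there is $c'$ such that the following holds when $m,L,n\ge N^{c'}$. With probability at least $1-1/N$ over the random block, for every $N^c$-local $F$ and every sequence of contexts and labels used in (1),*
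$$\frac1n\sum_{i=1}^n\sum_{k=1}^K\Big[F\big(\mathcal D^i_k,\mathrm{TF}_{W_i}(\mathcal D_k^i)\big)-F\big(\mathcal D^i_k,Y^i_k\big)\Big]\le1 .$$

**Theorem 6 (Regret of the trained transformer).** *Take $c,c',m,L,n$ as in Theorem 5. If $\Lambda$ has an $N^c$-local certificate of value $\mathfrak B$, then*
$$\mathbb E\,\mathrm{Reg}_\Lambda(\mathrm{TF}_{\widehat W})\le\mathfrak B+2,$$
*where the expectation is over initialization and training.*

Both proofs are in Appendix C. With $m=L=n=\lceil N^{c'}\rceil$, training takes polynomially many arithmetic operations.

### 3.2 Implications

**Distribution shift.** Theorem 5 holds for every data sequence, including one produced by a network that changes after each task. This is why no distribution ratio appears.

**Exploration.** Our certificates reward a high predicted optimal value, and penalize disagreement with the data and internal inconsistency. Theorem 5 then says that the predictions are, on average, at least as optimistic as the truth after these penalties are paid. This takes the place of pointwise optimism in the regret analysis.

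**Adaptation.** The update (1) does not depend on $F$. One training run therefore obtains the best value among all $N^c$-local certificates, including those that use properties of $\Lambda$ unknown to the learner.

## 4 Regret of trained transformers

Throughout this section $m,L,n\ge N^{C}$, and $C$ denotes a sufficiently large universal constant.

**Definition 7 (Intrinsic dimension).** Let $\theta(\mathsf M)$ be the parameter vector of the environment. Define $d_\star(\Lambda,\tau)$ as the least dimension of a nonzero linear subspace $\mathcal V$ with
$$\mathbb E_\Lambda\,\mathrm{dist}(\theta(\mathsf M),\mathcal V)^2\le\tau .$$

### 4.1 Linear bandits

The environment consists of a parameter $\theta(\mathsf M)=w^\star\in\mathbb R^d$, action sets $\{a_{t,1},\dots,a_{t,A}\}$, and reward distributions. All these vectors have norm at most $1$. Playing $a_t$ gives a reward $r_t\in[-1,1]$ whose mean, given the environment and the past, is $\langle a_t,w^\star\rangle$. The joint prior is arbitrary.

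The tokens are $(1,a_t,r_t)$. The label has one block $(q_j,v_j)$ per action. Here $q_j$ indicates that $j$ is the optimal action, with ties broken by index, and $v_j=q_jw^\star$. We store $v_j$ as $(1+v_j)/2$ so that it lies in the unit cube. Given a prediction, the policy plays $j$ with probability proportional to $q_j$.

**Theorem 8.** *For every prior, with $d_\star=d_\star(\Lambda,1/(dT))$,*
$$\mathbb E\,\mathrm{Reg}_\Lambda(\mathrm{TF}_{\widehat W})\le\big(5d_\star\log(1+T)+13\big)\sqrt T+3 .$$

The proof is in Appendix D. This is the rate of LinUCB run inside the hidden subspace. For large action sets it is optimal up to the logarithm (Dani et al., 2008).

Imitating Thompson sampling cannot give this theorem. Let the first action set be $\{(\pm1,u)/\sqrt d\}$ for a random $u\in\{0,1\}^{d-1}$, and let $w^\star=(f(u),0,\dots,0)$ for a sign-valued $f$. Then $d_\star=1$, yet the first action of Thompson sampling evaluates the arbitrary Boolean function $f$.

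### 4.2 MDPs with hidden shared structure

Consider $K$ episodes of an MDP with $S$ states, $A$ actions, horizon $H$ and a fixed initial state $s_1$. Rewards are binary. A reward in $[0,1]$ can be replaced by a coin flip with the same mean.

Write $z=(h,s,a)$, and write $o=(r,s')$ for an outcome. The environment is a *table* $\theta(\mathsf M)=P=(P_z(o))_{z,o}$, whose rows $P_z$ are probability vectors. A token consists of the constant $1$ and the one-hot encodings of $z$ and $o$.

Fix a deterministic optimal policy $\pi^\star$ for each environment, and let $\mu^\star(z)$ be the probability that it visits $z$. The label has one block for each $z$:
$$(q_z,v_z)=\mu^\star(z)\cdot(1,P).$$
Given a prediction, the policy is $\pi_h(a\mid s)\propto q_{(h,s,a)}$.

**Theorem 9.** *For every prior, with $d_\star=d_\star(\Lambda,N^{-6})$,*
$$\mathbb E\,\mathrm{Reg}_\Lambda(\mathrm{TF}_{\widehat W})\le C\,d_\star H^{3/2}\sqrt K\,\log N .$$

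The proof is in Appendix E. If the tasks are mixtures of $j$ unknown base tables, then $d_\star\le j$. If they are block MDPs with $U$ latent states and a shared unknown emission law, then $d_\star\le2HU^2A$.

No algorithm chosen independently of the prior has such a guarantee. A point mass has $d_\star=1$, while every fixed algorithm has regret $\Omega(\sqrt{H^3SAK})$ on some MDP in the usual parameter range (Domingues et al., 2021).

### 4.3 Unstructured tabular MDPs

Without shared structure, a label that records only optimal behavior gives the sharp rate. Replay $\pi^\star$ from $s_1$ using the context: at each $z$, draw one of the outcomes recorded at $z$ uniformly, and stop if there is none. Let $Y_k(z)$ be the probability that this replay visits $z$. The tokens are as in Section 4.2, and the policy is $\pi_h(a\mid s)\propto y(h,s,a)$.

**Theorem 10.** *For every prior,*
$$\mathbb E\,\mathrm{Reg}_\Lambda(\mathrm{TF}_{\widehat W})\le C\Big(\sqrt{H^3SAK}\,\log N+H^4S^2A\log^2N\Big).$$

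The proof is in Appendix F. The leading term matches the lower bound just cited, up to the logarithm.

## 5 Conclusions

On-policy SGD trains a random looped transformer into an efficient explorer in polynomial time, and the learned algorithm exploits linear structure hidden in the task distribution. The network does not have to reproduce an expert algorithm or compute a posterior. It is enough that its predictions satisfy one convex inequality, which training enforces. Appendix A discusses what remains open.

## Appendix A. Limitations and discussion

**Training.** Only the output matrix is trained, and gradients are stopped between loops. The guarantee concerns a random checkpoint rather than the last one. The polynomial exponents are large, so the results establish tractability and do not prescribe practical model sizes. We report no experiments.

**Data.** As in DPT, computing labels requires knowledge of the training environments. The labels in Theorems 8 and 9 contain the environment parameters as well as the optimal actions. We also need on-policy interaction, and we evaluate regret under the training prior.

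**Rates.** We do not claim Bayes optimality, or that the power of $H$ in Theorem 9 is optimal. The lower-order term of Theorem 10 is larger by a factor of $H$ than that of Lin, Bai and Mei (2023).

## Appendix B. Technical preliminaries

The three lemmas below are standard. We write $\|x\|_G^2=x^\top Gx$.

**Lemma 11 (Elliptical potential).** *If $G_1\succ0$ and $G_{k+1}=G_k+\sum_hx_{k,h}x_{k,h}^\top$, then*
$$\sum_{k=1}^K\min\Big\{1,\sum_h\|x_{k,h}\|^2_{G_k^{-1}}\Big\}\le2\log\frac{\det G_{K+1}}{\det G_1}.$$

*Proof.* Use $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$ and $\min\{1,u\}\le2\log(1+u)$ for $u\ge0$, then telescope. ∎

**Lemma 12 (Concentration).** *Let $X_1,X_2,\dots$ be i.i.d. with mean zero, and let $\lambda>0$ satisfy $|\lambda X_1|\le1/2$. Each of the following three inequalities holds for all $j\ge1$ simultaneously with probability at least $1-e^{-\iota}$:*
$$-\frac1j\sum_{i\le j}X_i\le\frac{\iota}{\lambda j}+\frac\lambda j\sum_{i\le j}X_i^2,\qquad \pm\frac1j\sum_{i\le j}X_i\le\frac\iota{\lambda j}+\lambda\,\mathbb EX_1^2 .$$

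*Proof.* For $|u|\le1/2$ we have $e^{u-u^2}\le1+u$ and $e^u\le1+u+u^2$. Hence $\prod_i e^{-\lambda X_i-\lambda^2X_i^2}$ and $\prod_i e^{\pm\lambda X_i-\lambda^2\mathbb EX_1^2}$ are nonnegative supermartingales. Apply Ville's inequality. ∎

**Lemma 13 (ReLU approximation).** *Let $B\ge1$ and $\delta\in(0,1)$, and let $f:[-1,1]^5\to[-B,B]$ be $B$-Lipschitz. Then $f$ is uniformly within $\delta$ of a finite sum $\sum_jc_j\sigma(\langle \mathbf w_j,u\rangle+b_j)$ with $(\mathbf w_j,b_j)\in[-1,1]^6$ and $\sum_j|c_j|\le(2B/\delta)^{C}$.*

*Proof.* Extend $f$ by reflection to a $B$-Lipschitz function of period $4$ in each variable. Its Fejér mean of order $J$ has uniform error $O(B\log J/J)$, which is at most $\delta/2$ for some $J=O(B^2/\delta^2)$. This mean is a sum of at most $(2J+1)^5$ terms $a\cos(\omega\langle \mathbf w,u\rangle+\varphi)$, with $|a|\le B$, $\|\mathbf w\|_1\le1$ and $\omega=5\pi J/2$.

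On $[-1,1]$, the function $t\mapsto\cos(\omega t+\varphi)$ is a uniform limit of its piecewise linear interpolants. Each interpolant is a combination of $\sigma(1)$ and functions $\sigma(t-t_j)$ with $|t_j|\le1$, and its coefficients have absolute sum at most $1+\omega+2\omega^2$. Substitute a sufficiently fine interpolant in each term. ∎

## Appendix C. Proofs in Section 3

### C.1 The optimization lemma

Write $\operatorname{avg}$ for the average over $i\le n$, $k\le K$ and $1\le\ell\le L$. We suppress the indices $i,k$ and put $\phi_\ell=\phi(\mathcal D,y_\ell)$.

**Lemma 14.** *For every sequence of contexts and labels, and every $U\in\mathbb R^{D\times m}$,*
$$\operatorname{avg}\,\langle y_{\ell-1}-Y,\;U\phi_{\ell-1}\rangle\le\|U\|_F\Big(\sqrt{3D/n}+\sqrt{D/L}\Big).$$

*Proof.* The function $\mathrm{CE}(\cdot,Y)$ is nonnegative and convex, and equals $D\log2$ at $0$. Its gradient $\mathrm{sigmoid}(\zeta)-Y$ is $\frac14$-Lipschitz. The standard lower bound for smooth convex functions therefore gives
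$$\langle y_\ell-Y,\;\zeta_\ell-\zeta_{\ell-1}\rangle\ge\mathrm{CE}(\zeta_\ell,Y)-\mathrm{CE}(\zeta_{\ell-1},Y)+2\|y_\ell-y_{\ell-1}\|^2 .$$
On task $i$ we have $\zeta_\ell-\zeta_{\ell-1}=W_i\phi_{\ell-1}$, so the left side averages over $k,\ell$ to $\langle W_i,g_i\rangle$. Let $\kappa_i$ be the corresponding average of $\|y_\ell-y_{\ell-1}\|^2$. Telescoping over loops gives
$$\langle W_i,g_i\rangle\ge-\frac{D\log2}{L}+2\kappa_i .$$
Since $\|g_i\|_F^2\le D$, the update (1) yields
$$\|W_{i+1}\|_F^2\le\|W_i\|_F^2+\frac{3D}{L^2}-\frac{4\kappa_i}L .$$
Summing over $i$,
$$\|W_{n+1}\|_F^2+\frac4L\sum_i\kappa_i\le\frac{3nD}{L^2}.$$
Because $\sum_ig_i=-LW_{n+1}$, we conclude that
$$\Big\|\frac1n\sum_ig_i\Big\|_F\le\sqrt{3D/n},\qquad\operatorname{avg}\|y_\ell-y_{\ell-1}\|^2\le D/L .$$
The quantity to be bounded equals
$$\Big\langle U,\frac1n\sum_ig_i\Big\rangle-\operatorname{avg}\langle y_\ell-y_{\ell-1},U\phi_{\ell-1}\rangle .$$
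Apply Cauchy–Schwarz to both terms. ∎

### C.2 The random block

**Lemma 15.** *For every $c\ge1$ there is $c''$ such that the following holds when $m\ge N^{c''}$. With probability at least $1-1/N$, every $N^c$-local $F$ has a matrix $U$ with*
$$\|U\|_F\le N^{c''},\qquad\sup_{\mathcal D,y}\|U\phi(\mathcal D,y)-\nabla_yF(\mathcal D,y)\|_2\le N^{-4}.$$

*Proof.* The query has at most $N^4$ coordinates. A head computes a given moment if $\mathbf Q_j$ selects the constant coordinate with positive sign and $\mathbf K_j,\mathbf V_j$ select the appropriate signed coordinates. This has probability at least $1/(8N^6)\ge N^{-7}$. There are at most $2N^2$ moments. Except with probability $2N^2e^{-N}\le1/(2N)$, each of them is the output of some head.

Put $B=N^c$, $\delta=N^{-4}/(2B\sqrt D)$ and $B_1=(2B/\delta)^C$, with $C$ from Lemma 13. Partition $[-1,1]^6$ into polynomially many equal cubes of side at most $\delta/(6B_1)$. The *type* of a neuron consists of its five input indices and the cube containing its weights. All types have the same probability $p_0$, and $1/p_0$ is polynomial in $N$.

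By a Chernoff bound, every type occurs at least $mp_0/2$ times, except with probability $p_0^{-1}e^{-mp_0/8}$. This is at most $1/(2N)$ for large $c''$. Neither of the two events depends on $F$.

On these events, apply Lemma 13 to each term of each partial derivative of $F$. Replace each resulting ReLU unit by the average of the unnormalized sampled neurons of its type. This adds at most $\delta$ to the error of the term. Each such average is a linear function of $\phi$ whose coefficient vector has norm at most
$$6\sqrt m\big/\sqrt{mp_0/2}\le9/\sqrt{p_0}.$$
Summing the terms gives $\|U\|_F\le9BB_1\sqrt{D/p_0}$ and total error at most $2\delta B\sqrt D=N^{-4}$. ∎

### C.3 Proofs of Theorems 5 and 6

Work on the event of Lemma 15. By convexity,
$$F(\mathcal D,\mathrm{TF}_W(\mathcal D))-F(\mathcal D,Y)\le\frac1L\sum_{\ell=1}^L\langle\nabla_yF(\mathcal D,y_{\ell-1}),\,y_{\ell-1}-Y\rangle .$$
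By Lemmas 14 and 15, the left side of Theorem 5 is at most
$$K\Big[N^{c''}\big(\sqrt{3D/n}+\sqrt{D/L}\big)+N^{-4}\sqrt D\Big].$$
Since $K\le N/10$ and $D\le N^3$, this is at most $1$ for large $c'$. This proves Theorem 5.

Given the block and the first $i-1$ tasks, rollout $i$ runs a fixed prediction rule on a fresh environment. Definition 4 therefore applies to it conditionally. Averaging over $i$ and using Theorem 5 bounds the expected regret by $\mathfrak B+1$ for every block in the good event. The remaining blocks contribute at most $2T/N\le1$. This proves Theorem 6. ∎

## Appendix D. Linear bandits: proof of Theorem 8

Let $\mathcal V$ attain $d_\star$, and let $\Pi$ be the projection onto $\mathcal V^\perp$. Define
$$\Gamma=I+dT\,\Pi,\qquad G_t=\Gamma+\sum_{s<t}a_sa_s^\top,\qquad b_t=\sum_{s<t}a_sr_s,\qquad\hat w_t=G_t^{-1}b_t .$$
Then $\mathbb E\|w^\star\|_\Gamma^2\le2$. For $t\le T+1$,
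$$\log\frac{\det G_t}{\det\Gamma}\le\log\det(I+T\Gamma^{-1})\le d_\star\log(1+T)+1=:\gamma .$$

**Step 1: estimation.** Let $\beta_t=\|\hat w_t-w^\star\|^2_{G_t}$ and $\xi_t=\sum_{s<t}a_s(r_s-\langle a_s,w^\star\rangle)$. Since $G_t(\hat w_t-w^\star)=\xi_t-\Gamma w^\star$,
$$\beta_t\le2\|\xi_t\|^2_{G_t^{-1}}+2\|w^\star\|_\Gamma^2 .$$
We use the method of mixtures (Abbasi-Yadkori et al., 2011). The noise is conditionally $1$-sub-Gaussian, so for every $u$,
$$\mathbb E\exp\big(\langle u,\xi_t\rangle-\tfrac12\|u\|^2_{G_t-\Gamma}\big)\le1 .$$
Integrating over $u\sim\mathcal N(0,\Gamma^{-1})$ gives $\mathbb E\exp(\frac12\|\xi_t\|^2_{G_t^{-1}}-\frac\gamma2)\le1$. By Jensen's inequality, $\mathbb E\beta_t\le2\gamma+4$.

Since $G_t\succeq I$, Lemma 11 also gives $\sum_t\|a_t\|^2_{G_t^{-1}}\le2\gamma$.

**Step 2: the certificate.** Let $\lambda=T^{-1/2}$ and
$$F(\mathcal D_t,y)=\sum_{j=1}^A\Big[-\langle a_{t,j}+2\lambda b_t,\,v_j\rangle+\lambda\frac{\|v_j\|_{G_t}^2}{q_j+\varepsilon}\Big]+\kappa\Big(\sum_jq_j-1\Big)^2 .$$
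Quadratic-over-linear functions are convex, so $F$ is convex.

Each entry of $G_t-\Gamma$ and of $b_t$ is $T$ times a difference of two moments. Each term of $\nabla_y F$ therefore involves at most five variables, the largest case being two moments, two coordinates of $v_j$, and $q_j$. Hence $F$ is $\mathrm{poly}(N)$-local whenever $1/\varepsilon$ and $\kappa$ are polynomial in $N$.

**Step 3: its value.** Let
$$U_j=\frac{\|a_{t,j}+2\lambda b_t\|^2_{G_t^{-1}}}{4\lambda}\in[0,B_0],\qquad B_0=3T^{3/2}.$$
The minimum of the $j$th bracket over $v_j\in\mathbb R^d$ is $-(q_j+\varepsilon)U_j$. With $\pi_j=q_j/\sum_lq_l$, it follows that
$$F(\mathcal D_t,y)\ge-\sum_j\pi_jU_j-B_0A\varepsilon-B_0\Big|\sum_jq_j-1\Big|+\kappa\Big(\sum_jq_j-1\Big)^2 .$$
Take $\varepsilon=1/(2B_0AT)$ and $\kappa=B_0^2T/2$. Then $F(\mathcal D_t,y)\ge-\sum_j\pi_jU_j-1/T$.

Expanding $U_j$ and using $\langle a,\hat w_t-w^\star\rangle\le\lambda\beta_t+\|a\|^2_{G_t^{-1}}/(4\lambda)$ gives
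$$U_j\le\langle a_{t,j},w^\star\rangle+\lambda\beta_t+\frac{\|a_{t,j}\|^2_{G_t^{-1}}}{2\lambda}+\lambda\|\hat w_t\|^2_{G_t}.$$
At the label, only the optimal block contributes, so
$$F(\mathcal D_t,Y_t)\le-\max_j\langle a_{t,j},w^\star\rangle+\lambda\beta_t-\lambda\|\hat w_t\|^2_{G_t}.$$
Combining the three bounds,
$$\Delta_t(y)\le F(\mathcal D_t,y)-F(\mathcal D_t,Y_t)+2\lambda\beta_t+\frac1{2\lambda}\sum_j\pi_j\|a_{t,j}\|^2_{G_t^{-1}}+\frac1T .$$
Sum over $t$, take expectations and use Step 1. This shows that $F$ is a certificate of value $(5\gamma+8)\sqrt T+1$. Theorem 6 completes the proof. ∎

## Appendix E. Structured MDPs: proof of Theorem 9

Let $\nu_k(z)$ and $\nu_k(z,o)$ count visits and outcomes before episode $k$. Divided by $T$, they are moments of the context.

Let $\mathcal V$ attain $d_\star$, and let $\Pi$ project onto $\mathcal V^\perp$, so that $N^6\,\mathbb E\|\Pi P\|^2\le1$. Set $\rho=1/(2ST)$ and $\Gamma=I/N+N^6\Pi$. For an array $X$ indexed by $(z,o)$, write $|X|_z=\frac12\|X_z\|_1$, and define
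$$\mathcal L_k(X)=-\sum_{z,o}\nu_k(z,o)\log\big(X_z(o)+\rho\big)+N^6\|\Pi X\|^2\qquad(X\ge0),$$
$$\mathcal E_k(X)=\sum_z\nu_k(z)\,|X|_z^2+\|X\|_\Gamma^2,\qquad \mathrm{wid}_k(z)=\max_{X\ne0}\frac{|X|_z}{\sqrt{\mathcal E_k(X)}} .$$

### E.1 Two statistical lemmas

Both lemmas hold under any prediction rule. The first follows the classical Hellinger analysis of maximum likelihood (van de Geer, 2000).

**Lemma 16.** *There are random variables $\beta_k\ge0$ with $\mathbb E\beta_k\le Cd_\star\log N$ such that every table $P'$ satisfies*
$$\tfrac14\mathcal E_k(P'-P)\le\mathcal L_k(P')-\mathcal L_k(P)+\beta_k .$$

*Proof.* Let $(z_t,o_t)$ range over the past transitions, and put
$$\Psi(P')=\sum_t\Big[\tfrac14|P'-P|_{z_t}^2+\log\frac{P'_{z_t}(o_t)+\rho}{P_{z_t}(o_t)+\rho}\Big].$$
Since $\|P'-P\|^2\le2HSA\le N$,
$$\tfrac14\mathcal E_k(P'-P)-\mathcal L_k(P')+\mathcal L_k(P)\le\Psi(P')-\tfrac12N^6\|\Pi P'\|^2+\tfrac14+\tfrac32N^6\|\Pi P\|^2. \tag{2}$$
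We always have $\Psi\le T/4+T/\rho\le N^2/2$. So if $\|\Pi P'\|>N^{-2}$, the first two terms on the right of (2) have a nonpositive sum.

Among the remaining tables, take a maximal $\rho$-separated set $\mathcal Q$ in Euclidean norm. The projections of its elements onto $\mathcal V$ are $\rho/2$-separated and have norm at most $\sqrt{HSA}$. A volume bound gives
$$|\mathcal Q|\le\big(1+4\sqrt{HSA}/\rho\big)^{d_\star}\le N^{2d_\star}.$$

Let $Q\in\mathcal Q$ be within $\rho$ of $P'$, and let $Q^+=Q+2\rho$ entrywise. Then $Q^+\ge P'+\rho$, each row of $Q^+$ has mass $1+2/T$, and $\|Q^+_z-P'_z\|_1\le3/T$. Put
$$\alpha_z=\sum_o\sqrt{P_z(o)Q_z^+(o)},\qquad\chi_z=\sum_o\Big(\sqrt{P_z(o)}-\sqrt{Q^+_z(o)}\Big)^2=2+\frac2T-2\alpha_z .$$
Cauchy–Schwarz gives $\|P_z-Q_z^+\|_1^2\le8\chi_z$. Therefore
$$\tfrac14|P'-P|_z^2\le\chi_z+\frac9{8T}\le-2\log\alpha_z+\frac4T .$$
It follows that $\Psi(P')\le4+2\log Z_Q$, where
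$$Z_Q=\prod_t\alpha_{z_t}^{-1}\sqrt{Q^+_{z_t}(o_t)/P_{z_t}(o_t)}$$
has mean one given $P$. By (2), we may take
$$\beta_k=5+2N^6\|\Pi P\|^2+2\log\Big(1+\sum_{Q\in\mathcal Q}Z_Q\Big).$$
Jensen's inequality gives $\mathbb E\beta_k\le7+2\log(1+N^{2d_\star})$. ∎

**Lemma 17.** *Let $z_{k,1},\dots,z_{k,H}$ be the path of episode $k$, and let $\omega_k=\sum_h\mathrm{wid}_k(z_{k,h})^2$. Then $\sum_k\min\{1,\omega_k\}\le Cd_\star\log N$.*

*Proof.* Let $X$ attain the maximum defining $\mathrm{wid}_k(z_{k,h})$. Choose $x_{k,h}$ supported on row $z_{k,h}$, with entries $\pm\frac12$ there, such that $\langle x_{k,h},X\rangle=|X|_{z_{k,h}}$. Every array $X'$ then satisfies $|\langle x_{k,h},X'\rangle|\le|X'|_{z_{k,h}}$.

Define $G_k$ as in Lemma 11, with $G_1=\Gamma$. Then $\mathcal E_k(\cdot)\ge\|\cdot\|_{G_k}^2$, and hence $\mathrm{wid}_k(z_{k,h})\le\|x_{k,h}\|_{G_k^{-1}}$. Also $G_{K+1}\preceq\Gamma+NI$, and the arrays have at most $N^2$ coordinates. Thus
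$$\log\frac{\det G_{K+1}}{\det\Gamma}\le d_\star\log(1+N^2)+N^2\cdot N^{-5}.$$
Apply Lemma 11. ∎

### E.2 The certificate

A prediction consists of scalars $q_z$ and arrays $v_z=(v_z(z',o))_{z',o}$. Let $\mathrm{res}(y)$ be the vector of the following affine residuals:
$$\sum_ov_z(z',o)-q_z\qquad\text{for all }z,z',$$
$$\sum_aq_{(h,s,a)}-\mathbf 1\{(h,s)=(1,s_1)\}-\sum_{z\text{ at step }h-1}\ \sum_rv_z\big(z,(r,s)\big)\qquad\text{for all }h,s .$$
All of them vanish at the label. With $\lambda=\sqrt{H/K}$, define
$$F(\mathcal D_k,y)=-\sum_{z,s'}v_z\big(z,(1,s')\big)+\lambda\sum_z(q_z+\varepsilon)\,\mathcal L_k\Big(\frac{v_z}{q_z+\varepsilon}\Big)+\kappa\|\mathrm{res}(y)\|^2 .$$
The perspective of a convex function is convex, so $F$ is convex.

After expanding the quadratic forms, $F$ is a sum of polynomially many smooth terms, each in at most three variables. Their first and second derivatives are bounded by $\mathrm{poly}(N,1/\varepsilon,\kappa)$. So $F$ is $\mathrm{poly}(N)$-local whenever $1/\varepsilon$ and $\kappa$ are polynomial in $N$.

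Below we drop $\mathcal D_k$ from the notation. We write $O_*(\varepsilon)$ for a quantity bounded by $N^C\varepsilon$, with $C$ independent of $\varepsilon$ and $\kappa$.

**Step 1: the label.** By convexity,
$$(\mu+\varepsilon)\,\mathcal L_k\Big(\frac{\mu P}{\mu+\varepsilon}\Big)\le\mu\,\mathcal L_k(P)+\varepsilon\,\mathcal L_k(0).$$
Let $V^\star$ be the optimal value. Since $\sum_z\mu^\star(z)=H$,
$$F(Y_k)\le-V^\star+\lambda H\mathcal L_k(P)+O_*(\varepsilon). \tag{3}$$

**Step 2: the prediction describes an imagined MDP.** Suppose $y\in(0,1)^D$ and $\|\mathrm{res}(y)\|\le\varepsilon$. Let $P^z$ be the table obtained by normalizing the rows of $v_z$. Then $\|v_z-q_zP^z\|_1=O_*(\varepsilon)$, and $v_z/(q_z+\varepsilon)$ lies in the unit cube. On that cube, $\mathcal L_k$ and its Lipschitz constant are bounded by $\mathrm{poly}(N)$. Hence
$$(q_z+\varepsilon)\,\mathcal L_k\Big(\frac{v_z}{q_z+\varepsilon}\Big)=q_z\mathcal L_k(P^z)+O_*(\varepsilon).$$

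Define an MDP $\widetilde P$ whose row $z$ is row $z$ of $P^z$. Let $\tilde\mu$ and $\widetilde V$ be the occupancy measure and value of $\pi=\pi_y$ in $\widetilde P$. Both $q$ and $\tilde\mu$ divide the mass of each state among actions according to $\pi$. By the residual bounds, their $\ell_1$ distance at step $h$ exceeds that at step $h-1$ by at most $O_*(\varepsilon)$. So $\|q-\tilde\mu\|_1=O_*(\varepsilon)$, and
$$F(y)\ge-\widetilde V+\lambda\sum_z\tilde\mu(z)\mathcal L_k(P^z)-O_*(\varepsilon).$$
Choose $\varepsilon=1/\mathrm{poly}(N)$ so that this error and the one in (3) total at most $1/K$. Subtract (3), and use $\sum_z\tilde\mu(z)=H$ and Lemma 16:
$$V^\star-\widetilde V+\frac\lambda4\sum_z\tilde\mu(z)\,\mathcal E_k(P^z-P)\le F(y)-F(Y_k)+\lambda H\beta_k+\frac1K. \tag{4}$$

**Step 3: imagined and true values.** Run $\pi$ in $P$ and in $\widetilde P$ together. While the runs agree, they take the same action and their outcomes are maximally coupled. Let $z_1,\dots,z_H$ be the path in $P$, and let $\omega=\sum_h\mathrm{wid}_k(z_h)^2$. Given $(P,\mathcal D_k)$, this has the law of $\omega_k$.

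For $z$ at step $h$, let $p(z)$ be the probability that the runs agree up to $z_h=z$ and that $\sum_{j\le h}\mathrm{wid}_k(z_j)^2\le1$. Then
$$p(z)\le\tilde\mu(z),\qquad\sum_zp(z)\,\mathrm{wid}_k(z)^2\le\mathbb E\min\{1,\omega\}.$$
The runs separate with probability at most
$$\Pr(\omega>1)+\sum_zp(z)\,|P^z-P|_z .$$
Their returns differ by at most $H$, and only if they separate. By the definition of the width,
$$H\,|P^z-P|_z\le\frac\lambda4\mathcal E_k(P^z-P)+\frac{H^2}\lambda\mathrm{wid}_k(z)^2 .$$
Writing $V^\pi$ for the true value of $\pi$, we obtain
$$\widetilde V-V^\pi\le\frac\lambda4\sum_z\tilde\mu(z)\,\mathcal E_k(P^z-P)+\Big(H+\frac{H^2}\lambda\Big)\mathbb E\min\{1,\omega\}.$$
Adding (4) gives
$$\Delta_k(y)\le F(y)-F(Y_k)+\lambda H\beta_k+\frac1K+\Big(H+\frac{H^2}\lambda\Big)\mathbb E\big[\min\{1,\omega_k\}\mid P,\mathcal D_k\big]. \tag{5}$$

**Step 4: conclusion.** The first two terms of $F$ are bounded by $\mathrm{poly}(N)$ on the cube, independently of $\kappa$. We can therefore choose $\kappa=\mathrm{poly}(N)$ so that $\|\mathrm{res}(y)\|>\varepsilon$ implies $F(y)-F(Y_k)\ge H$. Then (5) holds for every prediction.

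Sum (5) over $k$, take expectations, and apply Lemmas 16 and 17. The certificate has value at most
$$1+C\big(\lambda HK+H+H^2/\lambda\big)\,d_\star\log N=O\big(d_\star H^{3/2}\sqrt K\log N\big).$$
Theorem 6 completes the proof. ∎

## Appendix F. Tabular MDPs: proof of Theorem 10

Fix an episode and suppress its index. Let $\bar\nu(z)=\max\{\nu(z),1\}$ and $\widehat P_z(o)=\nu(z,o)/\bar\nu(z)$, so unvisited rows of $\widehat P$ are zero. Let $R$ and $\widehat R$ be the mean rewards under $P$ and $\widehat P$, and let $P_z(s')$ denote the next-state marginal. For functions $V=(V_h)$ with $V_{H+1}=0$, write $PV(z)=\sum_{s'}P_z(s')V_{h+1}(s')$, and similarly for $\widehat P$. Set
$$\iota=5\log N,\qquad\lambda=\min\Big\{\frac1{4H},\ \iota\sqrt{\frac{SA}{HK}}\Big\},\qquad b(z)=2\min\Big\{H,\frac\iota{\lambda\bar\nu(z)}\Big\}.$$

**Step 1: the certificate.** Define
$$\mathrm{res}_{h,s}(y)=\sum_ay(h,s,a)-\mathbf 1\{(h,s)=(1,s_1)\}-\sum_{z\text{ at step }h-1}y(z)\widehat P_z(s),$$
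$$F_0(y)=-\langle y,\widehat R+b\rangle+\kappa\|\mathrm{res}(y)\|^2,\qquad\kappa=3H^5SK .$$
This function is convex. The terms of its gradient with the most variables are multiples of $y(z')\widehat P_{z'}(o')\widehat P_z(o)$, which involve one coordinate of $y$ and four moments. So $F_0$ is $\mathrm{poly}(N)$-local. We will show that $2F_0$ is a certificate.

For any $y$ and $V$, rearranging sums gives
$$\sum_{z=(h,s,a)}y(z)\big[V_h(s)-\widehat PV(z)\big]=V_1(s_1)+\langle V,\mathrm{res}(y)\rangle. \tag{6}$$
Let $\widehat V\in[0,3H^2]$ be the value function of $\pi=\pi_y$ under transitions $\widehat P$ and rewards $\widehat R+b$. For $V=\widehat V$, the left side of (6) equals $\langle y,\widehat R+b\rangle$. Hence
$$F_0(y)\ge-\widehat V_1(s_1)-\frac{\|\widehat V\|_2^2}{4\kappa}\ge-\widehat V_1(s_1)-\frac1K. \tag{7}$$

**Step 2: concentration.** For an outcome $(r,s')$ at $z$, let $X=r+V^\star_{h+1}(s')-Q^\star(z)$. It has mean zero and $|X|\le H$. Let $\mathrm{var}(z)$ be its variance, and let $\widehat{\mathrm{var}}(z)$ be the empirical mean of $X^2$, taken to be zero if $z$ is unvisited. Put
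$$\mathrm{err}=Q^\star-\widehat R-\widehat PV^\star\in[-H,H].$$
At a visited $z$, this is minus the empirical mean of $X$.

Apply Lemma 12 to $X$, and also to the centered next-state indicators with parameter $1/(8H)$. There are at most $N^2$ events. With probability at least $1-N^{-3}$, in every episode and for all $z,s'$,
$$\mathrm{err}_+\le\frac b2+\lambda\widehat{\mathrm{var}},\qquad|\mathrm{err}|\le\frac\iota{\lambda\bar\nu}+\lambda\,\mathrm{var},\qquad|\widehat P_z(s')-P_z(s')|\le\frac{8H\iota}{\bar\nu(z)}+\frac{P_z(s')}{8H}. \tag{8}$$
At unvisited $z$ these inequalities are immediate. We assume (8) in Steps 3 and 4.

**Step 3: the label is optimistic.** The label $Y$ has zero residual and total mass at most $H$, and it is supported on optimal actions. So (6) gives
$$V_1^\star(s_1)=\langle Y,\widehat R+\mathrm{err}\rangle .$$
At an optimal action,
$$X^2=(r+V_{h+1}^\star(s'))^2-V_h^\star(s)^2-2V_h^\star(s)X .$$
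Since $(r+V^\star_{h+1})^2\le(V_{h+1}^\star)^2+2H$, taking empirical means gives
$$\widehat{\mathrm{var}}(z)\le\widehat P[(V^\star)^2](z)-V_h^\star(s)^2+2H+2H\,\mathrm{err}_+(z).$$
This also holds at unvisited optimal $z$, where $\mathrm{err}(z)=V_h^\star(s)$.

Sum against $Y$ and apply (6) to $(V^\star)^2$. This yields $\langle Y,\widehat{\mathrm{var}}\rangle\le2H^2+2H\langle Y,\mathrm{err}_+\rangle$. Since $2\lambda H\le\frac12$, the first inequality in (8) implies $\langle Y,\mathrm{err}_+\rangle\le\langle Y,b\rangle+4\lambda H^2$. Thus $V_1^\star(s_1)\le-F_0(Y)+4\lambda H^2$. Together with (7),
$$V_1^\star(s_1)-\widehat V_1(s_1)\le F_0(y)-F_0(Y)+4\lambda H^2+\frac1K. \tag{9}$$

**Step 4: evaluating the policy.** We adapt the recursion of Azar et al. (2017) to a policy that need not be pointwise optimistic. Let $E=|\widehat V-V^\pi|$ and $\delta=V^\star-V^\pi$, so that $\Delta_k(y)=\delta_1(s_1)$. The action values satisfy
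$$\widehat Q-Q^\pi=b-\mathrm{err}+(\widehat P-P)(\widehat V-V^\star)+P(\widehat V-V^\pi).$$
Using (8) and $|\widehat V-V^\star|\le\min\{3H^2,E+\delta\}$, we get
$$|\widehat Q-Q^\pi|\le\frac{J}{\bar\nu}+\lambda\,\mathrm{var}+\Big(1+\frac1{8H}\Big)PE+\frac{P\delta}{8H},\qquad J=\frac{3\iota}\lambda+24H^3S\iota .$$

Let $\mathbb E^\pi$ denote expectation over an episode of $\pi$ in the true MDP. The quantity $\mathbb E^\pi\delta_h(s_h)$ is the expected sum of the nonnegative gaps $V^\star-Q^\star$ from step $h$ on, so it is at most $\Delta_k(y)\le H$. Also
$$\mathrm{var}(z)\le P[(V^\star)^2](z)-V_h^\star(s)^2+2H+2H\big(V_h^\star(s)-Q^\star(z)\big),$$
which telescopes to $\mathbb E^\pi\sum_h\mathrm{var}(z_h)\le4H^2$. Unrolling the recursion, with $(1+\frac1{8H})^H\le2$, gives
$$E_1(s_1)\le2J\,\mathbb E^\pi\sum_h\frac1{\bar\nu(z_h)}+8\lambda H^2+\frac{\Delta_k(y)}4. \tag{10}$$

**Step 5: conclusion.** Since $\Delta_k(y)\le V_1^\star(s_1)-\widehat V_1(s_1)+E_1(s_1)$, inequalities (9) and (10) give
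$$\tfrac12\Delta_k(y)\le F_0(y)-F_0(Y)+12\lambda H^2+\frac1K+2J\,\mathbb E^\pi\sum_h\frac1{\bar\nu(z_h)} .$$
If (8) fails, the same bound holds with $4H^2$ added, by (7) and $F_0(Y)\le0$. Over all episodes, this addition costs at most $4H^2KN^{-3}\le1$ in expectation.

Each $z$ is visited at most once per episode, so
$$\sum_{k,h}\frac1{\bar\nu_k(z_{k,h})}\le HSA(2+\log K)\le HSA\,\iota .$$
Therefore $2F_0$ is a certificate of value
$$24\lambda H^2K+4JHSA\,\iota+4=O\big(\iota\sqrt{H^3SAK}+\iota^2H^4S^2A\big).$$
Theorem 6 completes the proof. ∎
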